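# On-line Estimation of the Windmill Power Coefficient under Load and Hölder Continuous Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based maximum power point tracking relies on three coefficients of the power curve, which enter the rotor dynamics nonlinearly. The existing globally convergent estimator of these coefficients needs a constant wind and an unloaded generator, or else the wind acceleration and a prescribed torque. We allow any bounded measured torque and any measured Hölder continuous wind of known exponent. The remaining turbine constants are known, and the wind and rotor speeds are bounded and bounded away from zero. Given exact measurements and an upper bound on one coefficient, an explicit finite-dimensional estimator converges globally and exponentially, with bounded states, whenever the tip-speed ratio is not constant. This excitation condition is necessary. A peak detector removes the need for the prior bound. When the bound is available, a regularized version has an asymptotic error of the order of a known, small noise level. We also obtain an adaptive tracking controller without dither. Finally, we show that with variable torque the task is solvable by locally Lipschitz dynamics when bounds on the data are known, but never by finite-dimensional real analytic dynamics.

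## 1. Introduction

Below the rated wind speed, a wind turbine should run at the peak of its power coefficient curve, a task known as maximum power point tracking (MPPT). Extremum seeking locates the peak by perturbing the machine. Model-based schemes avoid the perturbation, but they need the coefficients of the curve.

Bobtsov, Ortega, Aranovskiy and Cisneros [1, Proposition 2] gave a globally exponentially convergent estimator of these coefficients in two scenarios.

**S1** The wind is constant and the generator torque is zero.

**S2** The wind acceleration is measured, and the torque is set to cancel its effect on the tip-speed ratio.

Their result assumes interval excitation (IE) of a filtered regressor and a prior bound on each of the three coefficients. Two of their auxiliary states grow without bound [1, Section 9]. They leave open the case of a turbine that delivers power to the grid, and with it adaptive MPPT. We solve that case, which reads as follows.

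**Identification Problem** Consider the system
$$
J\dot\omega=\frac{\kappa v^3}{\omega}\,c_1\Big(\frac v\omega-c_2\Big)e^{-c_3v/\omega}-T_e ,
$$
with known $J,\kappa>0$ and measured rotor speed $\omega$, wind speed $v$ and torque $T_e$. Estimate $c_1,c_2,c_3>0$ on-line, with finitely many states, without differentiating any signal and without choosing $T_e$.

The difficulty is that $e^{-c_3v/\omega}$ does not factor into functions of the data and functions of the parameters. Later estimators that converge under IE, such as [2], start from a *separable* regression equation. For some non-separable exponential models such an equation can be constructed [3, 4], as it is in [1] for **S1** and **S2**. The adaptive observers of [5] admit general nonlinear parameterizations, but rely on persistent excitation. The general theory of [6] uses a transformation defined by the backward flow of the plant, which here depends on the whole past of $(v,T_e)$, together with a batch optimization. We know of no earlier solution of the problem above.

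Our results are the following. Throughout, $\omega$ and $v$ are bounded and bounded away from zero, $T_e$ is bounded, and $v$ is locally Hölder continuous with a known exponent.

**C1** With exact measurements and an upper bound on $c_3$, an explicit estimator converges globally and exponentially, at an assigned rate and with bounded states, provided $v/\omega$ is not constant. No estimator can do without this condition. For a known, small noise level $\epsilon$, a regularized version has asymptotic error $O(\epsilon)$.

**C2** With exact measurements, the bound on $c_3$ can be dropped by adding a peak detector.

**C3** With exact measurements and no torque limits, an adaptive MPPT controller without dither coincides, after a finite time, with its known-parameter counterpart.

**C4** With exact measurements, known bounds on the parameters and signals, and a known global Hölder constant, the estimator dynamics can be made locally Lipschitz. No finite-dimensional estimator with real analytic dynamics solves the problem for all torques, even in constant wind.

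The last statement shows that the restriction on the torque in [1] cannot be removed within the class of analytic designs used there.

We proceed in three steps. First, we split the power curve into a Taylor polynomial and a remainder, and estimate the polynomial by least squares (LS). Second, we evaluate the remainder at the current estimate and subtract it from the data. This closes a feedback loop around an LS problem that is initially singular. Third, we prove that the remainder vanishes at least as fast as the LS problem degenerates. Gronwall's inequality then forces the estimate to be exact from the moment $v/\omega$ starts to move.

Several ingredients are known. Inverting an integrated Gram matrix to obtain exact estimates is standard for linear regressions [7]; see also [8]. Regressions built on the power balance appear in [9], and feeding estimates back into a regression is the idea of pseudolinear regression [10]. LS estimation of Taylor coefficients, with the remainder neglected, is used for instance in [11]. Our contribution is the exact cancellation of the remainder and the excitation bound that makes it work.

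Sections 2 and 3 give the model and the assumptions, and Section 4 two lemmata. Section 5 derives the regression equation and proves its excitation. The main result is in Section 6. Section 7 treats MPPT, Section 8 the regularity of the estimator, and Section 9 concludes.

**Notation.** $\mathbb R_+$ is the set of positive reals and $|\cdot|$ is the Euclidean norm. Vectors $g\in\mathbb R^m$ are indexed from $0$, and $\underline g:=\mathrm{col}(g_0,g_1,g_2)$. We write $\frac1{\mathfrak p+\sigma}[u](t):=\int_0^te^{-\sigma(t-s)}u(s)\,ds$. Solutions are understood in the sense of Carathéodory. The letter $C$ denotes positive constants that may change from line to line and do not depend on $t$, on $\epsilon$ or on the noise.

## 2. Power Coefficient of the Windmill

We use the zero-pitch model of [12] in the form given in [1]. The captured power is $\kappa v^3C_p(z)$, where $\kappa$ is half the product of the air density and the swept area, and
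$$
z:=\frac v\omega,\qquad C_p(z)=C_p(z;c):=c_1(z-c_2)e^{-c_3z},\qquad c\in\mathbb R^3_+ . \tag{1}
$$
The variable $z$ is inversely proportional to the tip-speed ratio. The curve peaks at $z_\star(c):=c_2+1/c_3$.

## 3. Dynamics of the System and Problem Formulation

The rotor obeys the one-mass model
$$
J\dot\omega=\frac{\kappa v^3}{\omega}C_p(z)-T_e , \tag{2}
$$
where $J$ and $\kappa$ are known.

### 3.1. Parameter estimation task

**Assumption A1** [Signals] The signals $\omega$, $v$ and $T_e$ are measured. The first two are positive, bounded and bounded away from zero. The third is bounded and Lebesgue measurable. The bounds need not be known.

**Assumption A2** [Wind] On every bounded interval, $v$ is Hölder continuous with a known exponent $\alpha\in(0,1]$. The Hölder constants need not be known.

**Assumption A3** [Excitation] The signal $z$ is not constant on $[0,\infty)$.

We seek an estimate $\hat c$ such that $\tilde c:=\hat c-c$ tends to zero exponentially from every initial guess. Define
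$$
\varrho(t):=\max_{[0,t]}z-\min_{[0,t]}z,\qquad t_0:=\sup\{t\ge0:\varrho(t)=0\}.
$$
Thus **A3** says that $t_0<\infty$. By (2), $\omega$ is Lipschitz, so $z$ is locally Hölder with exponent $\alpha$.

To treat exact and noisy data together, let the sensors deliver Lebesgue measurable signals $\bar\omega,\bar v,\bar T_e$ with
$$
|\bar\omega-\omega|\le\epsilon,\qquad|\bar v-v|\le\epsilon,\qquad|\bar T_e-T_e|\le\epsilon\qquad\text{for all }t\ge0, \tag{3}
$$
where $0\le\epsilon\le\frac12\min\{\inf\omega,\inf v\}$ is known. Exact measurement is the case $\epsilon=0$. Put
$$
\bar z:=\bar v/\bar\omega,\qquad z_0:=\bar z(0),\qquad\zeta:=\bar z-z_0,\qquad a:=\kappa\bar v^3 .
$$
There are positive constants $N,a_-,a_+$, independent of $\epsilon$, such that
$$
|\bar z-z|\le N\epsilon,\qquad a_-\le a\le a_+ . \tag{4}
$$

### 3.2. Discussion on the assumptions

**D1** Scenario **S1** satisfies **A1** and **A2**. So does **S2**, if the wind is bounded, bounded away from zero and has a bounded derivative. In both cases $z$ moves monotonically towards $c_2$, and **A3** holds exactly when $z(0)\ne c_2$.

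**D2** The motion required by **A3** may be arbitrarily small and brief, and may start at an unknown time. The signal $z$ may be constant ever after.

**D3** The wind may be nowhere differentiable. The torque may be discontinuous and may come from any controller for which **A1** holds.

## 4. Preliminary Lemmata

### 4.1. Necessity of the excitation condition

**Lemma 1.** *If $z$ is constant, the signals $(\omega,v,T_e)$ determine neither $c$ nor $z_\star(c)$.*

*Proof.* Let $z\equiv z_f$. For $\delta>0$ put
$$
c':=\mathrm{col}(c_1e^{\delta z_f},\,c_2,\,c_3+\delta). \tag{5}
$$
Then $C_p(z_f;c')=C_p(z_f;c)$, so the same signals satisfy (2) with $c'$. However, $z_\star(c')\ne z_\star(c)$. ∎

### 4.2. A change of parameters

Fix an integer $m$ with
$$
m\ge\nu:=2+\frac3{2\alpha}. \tag{6}
$$
One may take $m=4$ for a Lipschitz wind, and $m=7$ for any $\alpha\ge0.3$.

As in [1], we absorb $e^{-c_3z_0}$ into the parameters. Let
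$$
\eta:=\mathrm{col}\big(c_1(z_0-c_2)e^{-c_3z_0},\ c_1e^{-c_3z_0},\ c_3\big).
$$
Then $\eta_2>0$ and
$$
c=\mathcal C(\eta):=\mathrm{col}\big(\eta_2e^{\eta_3z_0},\ z_0-\eta_1/\eta_2,\ \eta_3\big).
$$
With $\psi(\zeta):=\mathrm{col}(1,\zeta,\dots,\zeta^{m-1})$, write
$$
C_p(z_0+\zeta)=(\eta_1+\eta_2\zeta)e^{-\eta_3\zeta}=\psi^\top(\zeta)\mathcal G(\eta)+R(\eta,\zeta), \tag{7}
$$
where $\mathcal G$ collects the Taylor coefficients
$$
\mathcal G_0=\eta_1,\qquad\mathcal G_j=\eta_1\frac{(-\eta_3)^j}{j!}+\eta_2\frac{(-\eta_3)^{j-1}}{(j-1)!},\quad1\le j\le m-1 .
$$
The second equality in (7) defines $R$ explicitly for every $\eta\in\mathbb R^3$. The exponential series shows that
$$
R(\eta,\zeta)=\zeta^m\big[\eta_1R_1(\eta_3,\zeta)+\eta_2R_2(\eta_3,\zeta)\big] \tag{8}
$$
with entire functions $R_1,R_2$.

### 4.3. A left inverse

For $B\ge0$ and $g\in\mathbb R^m$, define $h:=\sqrt{|g_1^2-2g_0g_2|}$ and
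$$
S_B(g):=\frac{g_0(h-g_1)-2g_2(h+g_1)}{\max\big\{g_0^2+(h+g_1)^2,\ |\underline g|^2/(1+B^2)\big\}},\qquad
\mathcal H_B(g):=\mathrm{col}\big(g_0,\,h,\,S_B(g)\big), \tag{9}
$$
with $S_B(g):=0$ if $\underline g=0$.

**Lemma 2.** *The following properties hold.*

*(i) $|S_B|\le6(1+B^2)$. The function $(g,\zeta)\mapsto R(\mathcal H_B(g),\zeta)$ is continuous, and its modulus is at most $C|g|$ for bounded $\zeta$.*

*(ii) If $\eta_2>0$ and $|\eta_3|\le B$, then $\mathcal H_B(\mathcal G(\eta))=\eta$ and, for all $g\in\mathbb R^m$,*
$$
|\mathcal H_B(g)-\eta|\le C|\underline g-\underline{\mathcal G}(\eta)|, \tag{10}
$$
$$
|R(\mathcal H_B(g),\zeta)-R(\eta,\zeta)|\le C|\zeta|^m|\underline g-\underline{\mathcal G}(\eta)| . \tag{11}
$$
*The constant is uniform when $\eta$ ranges over a compact subset of $\{\eta_2>0\}$ and $B,\zeta$ range over bounded sets.*

*Proof.* (i) Since $h\le|\underline g|$, the numerator in (9) has modulus at most $6|\underline g|^2$. This bounds $S_B$, and (8) gives the bound $C|\underline g|$ on $R(\mathcal H_B(g),\zeta)$. Continuity is clear where $\underline g\ne0$, and follows from this bound where $\underline g=0$.

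(ii) Let $g=\mathcal G(\eta)$ and $u:=2\eta_2-\eta_1\eta_3$. Then
$$
g_0=\eta_1,\qquad g_1=\eta_2-\eta_1\eta_3=\tfrac12(u-\eta_1\eta_3),\qquad g_2=-\tfrac12\eta_3u .
$$
It follows that $g_1^2-2g_0g_2=\eta_2^2$. Hence $h=\eta_2$, $h-g_1=\eta_1\eta_3$ and $h+g_1=u$. The numerator in (9) equals $\eta_3(\eta_1^2+u^2)$, and $\eta_1^2+u^2>0$ because $\eta_2>0$. Moreover,
$$
|\underline g|^2\le\eta_1^2+\tfrac12(u^2+B^2\eta_1^2)+\tfrac14B^2u^2\le(1+B^2)(\eta_1^2+u^2).
$$
The denominator is therefore $\eta_1^2+u^2$, and $S_B(g)=\eta_3$.

By compactness, there is a uniform radius $\delta>0$ such that $g_1^2-2g_0g_2$ is bounded away from zero on the ball $|\underline g-\underline{\mathcal G}(\eta)|\le\delta$. On this ball $h$ is smooth and the denominator in (9) is Lipschitz and bounded away from zero. So $\mathcal H_B$ is uniformly Lipschitz there, which gives (10) on the ball. Outside the ball, (10) follows from $|\mathcal H_B(g)|\le C(1+|\underline g|)$.

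Finally, put $\eta':=\mathcal H_B(g)$. By (8),
$$
R(\eta',\zeta)-R(\eta,\zeta)=\zeta^m\sum_{i=1}^2\Big[(\eta_i'-\eta_i)R_i(\eta_3',\zeta)+\eta_i\big(R_i(\eta_3',\zeta)-R_i(\eta_3,\zeta)\big)\Big].
$$
Since $\eta_3'$ is bounded by (i), (11) follows from (10). ∎

## 5. Regression Equation for Parameter Identification

Choose $\sigma,\beta>0$ and let $\chi(t):=e^{-\beta t}$. For a locally integrable signal $\hat R$, to be specified in Section 6, define the dynamic extension
$$
\begin{aligned}
\dot\phi&=-\sigma\phi+a\psi(\zeta),&\phi(0)&=0,\\
\dot\xi&=\sigma y-\bar T_e\bar\omega+a\hat R,&\xi(0)&=\tfrac J2\bar\omega^2(0),\\
\dot M&=\chi\phi\phi^\top,&M(0)&=0,\\
\dot b&=\chi\phi y,&b(0)&=0,
\end{aligned}
\qquad y:=\tfrac J2\bar\omega^2-\xi . \tag{12}
$$
The signals $\phi$ and $M$ do not depend on $\hat R$.

### 5.1. The regression equation

**Proposition 1.** *Under **A1** and (3),*
$$
y=\phi^\top\mathcal G(\eta)+\frac1{\mathfrak p+\sigma}\Big[a\big(R(\eta,\zeta)-\hat R\big)\Big]+n,\qquad|n|\le C\epsilon . \tag{13}
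$$

*Proof.* Let $y_1:=\frac J2\omega^2-\xi$. Then $|y-y_1|\le C\epsilon$ and $|y_1(0)|\le C\epsilon$. Multiplying (2) by $\omega$ gives
$$
\dot y_1=\kappa v^3C_p(z)-T_e\omega-\sigma y+\bar T_e\bar\omega-a\hat R=-\sigma y_1+a\big(C_p(\bar z)-\hat R\big)+n_1,
$$
with $|n_1|\le C\epsilon$. Substitute (7), solve this stable linear equation, and use $\phi=\frac1{\mathfrak p+\sigma}[a\psi(\zeta)]$. ∎

### 5.2. Excitation of the regressor

The next result derives IE from **A3** and quantifies it. Its essential feature is that the exponent in (14) does not depend on $m$.

**Proposition 2.** *Assume **A1**, **A2** and (3). There is a constant $N_1>0$ with the following property. Let $\varrho(t)>0$ and $\varrho(t)\ge N_1\epsilon$, and let $L$ be a Hölder constant of $z$ on $[0,t]$. Then $M(t)>0$ and*
$$
d^\top M(t)d\ge\mu\,\chi(t)\,\varrho(t)^{2\nu}|\underline d|^2\qquad\text{for all }d\in\mathbb R^m, \tag{14}
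$$
*where $\mu>0$ depends only on $m,\alpha,\sigma,L,a_-$ and an upper bound on $z$.*

*Proof.* Write $\varrho=\varrho(t)$. For $d\ne0$ let $q(x):=\sum_jd_jx^j$ and $Q:=(\sum_j\varrho^{2j}d_j^2)^{1/2}$. There is $k\in(0,1]$, depending only on $m$, such that for every closed interval $I\subset[-2\varrho,2\varrho]$ of length $\varrho$,
$$
\max_I|q|\ge kQ,\qquad\max_{[-2\varrho,2\varrho]}|q'|\le\frac Q{k\varrho}. \tag{15}
$$
Indeed, scaling reduces the claim to $\varrho=Q=1$. The pairs $(d,I)$ then form a compact set, on which both maxima are continuous and the first is positive.

*(An interval on which $q(\zeta)$ is large)* Put $N_1:=4N/k^2$, so that $N\epsilon\le k^2\varrho/4$. The set $I:=\{z(s)-z_0:0\le s\le t\}$ is an interval of length $\varrho$. By (4), both $I$ and $\zeta([0,t])$ lie in $[-2\varrho,2\varrho]$. Choose $s_\star\in[0,t]$ such that $x_\star:=z(s_\star)-z_0$ satisfies $|q(x_\star)|\ge kQ$, and let
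$$
\ell:=\Big(\frac{k^2\varrho}{4L}\Big)^{1/\alpha}.
$$
Since $\varrho\le Lt^\alpha$, we have $\ell\le t$. Hence some interval $\mathcal J=[s_1,s_1+\ell]\subset[0,t]$ contains $s_\star$. For $s\in\mathcal J$,
$$
|\zeta(s)-x_\star|\le L\ell^\alpha+N\epsilon\le k^2\varrho/2 .
$$
By (15), $q(\zeta(s))$ has constant sign on $\mathcal J$ and modulus at least $kQ/2$.

*(Passage through the filter)* The signal $w:=d^\top\phi$ satisfies $\dot w+\sigma w=aq(\zeta)$. Multiply by $\theta(s):=\sin(\pi(s-s_1)/\ell)$ and integrate by parts over $\mathcal J$. This gives
$$
\Big|\int_{\mathcal J}w\,(\sigma\theta-\dot\theta)\,ds\Big|=\Big|\int_{\mathcal J}aq(\zeta)\,\theta\,ds\Big|\ge\frac{a_-kQ\ell}\pi .
$$
Since $\int_{\mathcal J}(\sigma\theta-\dot\theta)^2ds=(\pi^2+\sigma^2\ell^2)/(2\ell)$, the Cauchy–Schwarz inequality yields
$$
d^\top M(t)d\ge\chi(t)\int_{\mathcal J}w^2ds\ge\chi(t)\,\frac{2a_-^2k^2}{\pi^2(\pi^2+\sigma^2\ell^2)}\,\ell^3Q^2>0 .
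$$
As $\varrho\le\sup z$, the length $\ell$ is bounded above and $Q^2\ge\varrho^4|\underline d|^2/C$. Also, $\ell^3$ is a constant multiple of $\varrho^{3/\alpha}$. Since $4+3/\alpha=2\nu$, we obtain (14). ∎

For $\epsilon=0$ and $t\le t_0$ we have $\zeta=0$, so $M(t)$ has rank at most one. With exact measurements, therefore,
$$
\Delta(t):=\det M(t)>0\iff t>t_0 . \tag{16}
$$

## 6. An Estimator of the Power Coefficient Parameters

We now choose $\hat R$ by feedback and state the main result.

**Proposition 3.** *Consider the system (1), (2) under **A1**–**A3**, with measurements satisfying (3). Let $m$ satisfy (6) and let $B\ge c_3$. Take any gains $\sigma,\beta,\gamma>0$ and any initial guesses $g^0\in\mathbb R^m$ and $\hat\eta(0)\in\mathbb R^3$ with $\hat\eta_2(0)>0$. Complete (12) with*
$$
\hat g:=\begin{cases}(M+\epsilon^2I_m)^{-1}(b+\epsilon^2g^0)&\text{if the inverse exists,}\\ g^0&\text{otherwise,}\end{cases} \tag{17}
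$$
$$
\eta^\circ:=\mathcal H_B(\hat g),\qquad\hat R:=R(\eta^\circ,\zeta),\qquad\dot{\hat\eta}=\gamma(\eta^\circ-\hat\eta),\qquad\hat c:=\mathcal C(\hat\eta). \tag{18}
$$

*(i) If $\epsilon=0$, the estimator has a unique solution. For every $t>t_0$,*
$$
\eta^\circ(t)=\eta,\qquad\hat\eta(t)-\eta=e^{-\gamma(t-t_0)}\big(\hat\eta(t_0)-\eta\big).
$$

*(ii) There are $\epsilon_1>0$ and $C$ such that, for every $\epsilon\in[0,\epsilon_1]$ and all measurements satisfying (3), solutions exist on $[0,\infty)$ and each of them satisfies*
$$
|\tilde c(t)|\le C\big(e^{-\gamma t}+\epsilon\big)\qquad\text{for all }t\ge0 . \tag{19}
$$
*All states, and the signals $\hat g,\eta^\circ,\hat R,\hat c$, are bounded. The constants $\epsilon_1$ and $C$ depend on the plant, its true trajectory, the tuning and the initial guesses.*

*Proof.* Write $\mathcal G=\mathcal G(\eta)$. The vector $\eta$ depends on the noise through $z_0$, but it stays in a compact subset of $\{\eta_2>0\}$. Hence Lemma 2 applies with a uniform constant.

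*(Existence)* Let $\epsilon>0$. The signals $\phi$ and $M$ are determined by the data. By Lemma 2(i), the right-hand side for $(\xi,b)$ is measurable in $t$ and continuous in $(\xi,b)$, with linear growth. Solutions therefore exist and extend to $[0,\infty)$. The equation for $\hat\eta$ is linear, with a measurable and locally bounded input.

Let $\epsilon=0$, and set $\xi:=\frac J2\omega^2-\phi^\top\mathcal G$ and $b:=M\mathcal G$. For $t>t_0$, (16) and Lemma 2 give $\hat g=\mathcal G$ and $\eta^\circ=\eta$. For $t\le t_0$ we have $\zeta=0$, and $R(\cdot,0)=0$. Thus $\hat R=R(\eta,\zeta)$ at all times. By (2) and (7), these signals solve (12).

*(The LS error)* Consider now any solution, for any admissible $\epsilon$. Define
$$
e:=y-\phi^\top\mathcal G,\qquad d:=\hat g-\mathcal G,\qquad E(t):=\Big(\epsilon^2|g^0-\mathcal G|^2+\int_0^t\chi e^2\,ds\Big)^{1/2}.
$$
Whenever the inverse in (17) exists,
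$$
(M+\epsilon^2I_m)\,d=\int_0^t\chi\phi e\,ds+\epsilon^2(g^0-\mathcal G).
$$
Multiply by $d^\top(t)$. By the Cauchy–Schwarz inequality, the resulting right-hand side is at most $(d^\top Md+\epsilon^2|d|^2)^{1/2}E$. Hence
$$
d^\top Md+\epsilon^2|d|^2\le E^2 . \tag{20}
$$

Fix $t_c>t_0$ and let $\rho(t):=\varrho(\min\{t,t_c\})$. We claim that
$$
(\rho+\epsilon)^\nu|\underline d|\le CE\qquad\text{for all }t\ge0 . \tag{21}
$$
There are three cases.

- If $\rho+\epsilon=0$, there is nothing to prove.
- If $\rho>0$ and $\rho\ge N_1\epsilon$, apply Proposition 2 at time $\min\{t,t_c\}$, with a Hölder constant for $[0,t_c]$. Since $M$ is nondecreasing, $M(t)>0$ and $d^\top M(t)d\ge\mu\chi(t_c)\rho^{2\nu}|\underline d|^2$. Now use (20) and $\rho+\epsilon\le C\rho$.
- If $\rho<N_1\epsilon$, then $\epsilon>0$ and $(\rho+\epsilon)^\nu\le C\epsilon$, while (20) gives $\epsilon|d|\le E$.

*(Closing the loop)* We have $|\zeta|\le\varrho+2N\epsilon$. Since $z$ is bounded and $\varrho(t_c)>0$, this gives $|\zeta|\le C(\rho+\epsilon)$ for all $t$. Let $u:=a(R(\eta,\zeta)-\hat R)$. From (11), the inequality $m\ge\nu$, the boundedness of $\rho+\epsilon$ and (21),
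$$
|u|\le C(\rho+\epsilon)^m|\underline d|\le CE . \tag{22}
$$
By Proposition 1, $e=e_1+n$, where $\dot e_1=-\sigma e_1+u$ and $e_1(0)=0$. Since $\dot\chi\le0$,
$$
\frac d{dt}(\chi e_1^2)\le\chi\big(-\sigma e_1^2+u^2/\sigma\big),
$$
and so $\int_0^t\chi e_1^2\,ds\le\sigma^{-2}\int_0^t\chi u^2\,ds$. Together with (22), $|n|\le C\epsilon$ and $\int_0^\infty\chi\,ds=1/\beta$, this yields
$$
E^2(t)\le C\epsilon^2+C\int_0^t\chi(s)E^2(s)\,ds .
$$
Gronwall's inequality gives $E^2(t)\le C\epsilon^2e^{C/\beta}$, that is,
$$
E(t)\le C\epsilon\qquad\text{for all }t\ge0 . \tag{23}
$$

*(Claim (i))* If $\epsilon=0$, then (23) gives $e\equiv0$. Hence $y=\phi^\top\mathcal G$ and $b=M\mathcal G$, so every solution is the one constructed above. The formula for $\hat\eta$ follows from (18).

*(Claim (ii))* For $\epsilon>0$, (20) and (23) give $|d|\le C$. For $\epsilon=0$ the same holds, because $\hat g\in\{g^0,\mathcal G\}$. Thus $\hat g$, $\eta^\circ$ and $\hat R$ are bounded. So are $\phi$, $y$ and $\xi$, by (12) and (13), and so are $M$ and $b$, because $\chi$ is integrable.

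For $t\ge t_c$, (10), (21) and (23) give $|\eta^\circ-\eta|\le C\epsilon$. Integrating (18), we obtain
$$
|\hat\eta(t)-\eta|\le C(e^{-\gamma t}+\epsilon)\qquad\text{for all }t\ge0 .
$$
If $\epsilon_1$ is small enough, it follows that $\hat\eta_2\ge\eta_2/2$ after a time independent of $\epsilon$. Also, $\eta_2^\circ\ge0$ implies $\hat\eta_2(t)\ge e^{-\gamma t}\hat\eta_2(0)$ at all times. Hence $\hat\eta$ stays in a fixed compact subset of $\{\eta_2>0\}$. The map $\mathcal C$ is Lipschitz on such sets, which proves (19). ∎

The bound $B$ can be generated from the data.

**Corollary 1.** *Assume **A1**–**A3** and $\epsilon=0$, with no prior information on $c\in\mathbb R^3_+$. Run a second copy $(\check\xi,\check b)$ of the equations for $(\xi,b)$ in (12), with $\hat R=0$. Let $\check g:=M^{-1}\check b$ when $\Delta>0$. In (18), replace $B$ by*
$$
B(t):=\sup\big\{|S_{1/\Delta(s)}(\check g(s))|\ :\ s\le t,\ \Delta(s)>0\big\},
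$$
*with $B(t):=0$ while $\Delta(t)=0$. Then $B(\cdot)$ is bounded, and the conclusions of Proposition 3 for $\epsilon=0$ hold.*

*Proof.* By Proposition 1, the regression error of the second copy is $\frac1{\mathfrak p+\sigma}[aR(\eta,\zeta)]$. It vanishes on $[0,t_0]$ and, by (8), its modulus is at most $C\varrho(t)^m$ on $[0,t]$. Applying (20) to this copy, together with (14), gives for $t_0<t\le t_c$
$$
|\underline{\check g}(t)-\underline{\mathcal G}|\le C\varrho(t)^{m-\nu}\sqrt{t-t_0}.
$$
The right-hand side tends to zero as $t\downarrow t_0$, while $1/\Delta(t)\to\infty$ by (16). The computation in Lemma 2(ii) then shows that $S_{1/\Delta(t)}(\check g(t))\to c_3$.

Consequently $B(t)\ge c_3$ for all $t>t_0$, and $B$ is bounded on some interval $(t_0,t_1]$. For $s\ge t_1$ we have $\Delta(s)\ge\Delta(t_1)$, so Lemma 2(i) bounds $B$ on the whole half-line.

The signal $B(\cdot)$ does not depend on $(\xi,b)$. For $\epsilon=0$, the proof of Proposition 3 needs Lemma 2(ii) only at times $t>t_0$, since $u=0$ before. That lemma is uniform for bounded $B\ge c_3$, so the proof applies unchanged. ∎

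### Discussion

**D4** The mechanism is visible in (22). As $\varrho\to0$, the LS step amplifies errors by at most $C\varrho^{-\nu}$, while the remainder attenuates them by $\varrho^m$. The resulting loop gain only has to be finite, because the loop is of Volterra type. This is why no high gain and no Hölder constant appear in the tuning.

**D5** Convergence is global in the plant parameters and the initial guesses. The filter states in (12) must start at the prescribed values, as must the auxiliary integrators in [1]. For $\epsilon=0$, the matrix $M^{-1}$ is unbounded as $t\downarrow t_0$, although $M^{-1}b$ is constant. Section 8.1 gives a version without this inversion.

## 7. Adaptive Maximum Power Point Tracking

When the torque is at our disposal, **A3** can be enforced for every admissible wind. It suffices to use the usual quadratic torque law with a slowly decreasing gain.

**Corollary 2.** *Let $v$ be positive, bounded and bounded away from zero, and let it satisfy **A2**. Let $\omega(0)>0$, $\epsilon=0$ and $k_1,k_2>0$. Run the estimator of Proposition 3 or of Corollary 1. Let $t_s$ be the first integer with $\Delta(t_s)>0$, put $c^\circ:=\mathcal C(\eta^\circ(t_s))$, and apply the unconstrained torque*
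$$
T_e=\begin{cases}k_1\dfrac{t+2}{t+1}\,\omega^2,&t<t_s,\\[2mm]
\dfrac{\kappa v^3}\omega C_p(z;c^\circ)+k_2\Big(\omega-\dfrac v{z_\star(c^\circ)}\Big),&t\ge t_s.\end{cases}
$$
*Then $t_s<\infty$, $c^\circ=c$, **A1** holds, and*
$$
J\dot\omega=-k_2\big(\omega-v/z_\star(c)\big)\qquad\text{for }t\ge t_s . \tag{24}
$$
*In particular, if the wind is eventually constant, $z\to z_\star(c)$ exponentially.*

*Proof.* Under the first law,
$$
J\frac d{dt}\Big(\frac1\omega\Big)=k_1+\frac{k_1}{1+t}-\kappa z^3C_p(z).
$$
The function $z^3C_p(z)$ is bounded on $\mathbb R_+$, so $\omega$ cannot reach zero in finite time. Also, $\dot\omega<0$ whenever $\omega>\sup v/c_2$. Hence the solution exists as long as this law is applied.

Suppose that $z\equiv z_0$ for all time under this law. Integration gives
$$
\frac{Jz_0}{v(t)}-\frac{Jz_0}{v(0)}=\big(k_1-\kappa z_0^3C_p(z_0)\big)t+k_1\log(1+t).
$$
The left-hand side is bounded and the right-hand side is not, a contradiction. So $t_0<\infty$, and (16), which involves only the data on $[0,t]$, gives $t_s<\infty$.

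Continue the experiment after $t_s$ with the second law, using the true $c$ in place of $c^\circ$. This gives (24), so **A1**–**A3** hold, and therefore $\eta^\circ(t_s)=\eta$. Since $\eta^\circ(t_s)$ depends only on the data up to $t_s$, we have $c^\circ=c$. The continued experiment is thus the actual closed loop. ∎

## 8. Regularity of the Estimator Dynamics

In this section $\epsilon=0$. The right-hand side of the estimator in Proposition 3 is then discontinuous at singular $M$. We show that the discontinuity can be removed with more prior knowledge, but that analyticity cannot be reached.

### 8.1. A locally Lipschitz estimator

The construction adapts McShane's extension formula [13].

**Proposition 4.** *Assume **A1**–**A3** and $\epsilon=0$. Suppose that we know the bounds in **A1**, a Hölder constant of $v$ on $[0,\infty)$, and a compact set $K\subset\mathbb R^3_+$ containing $c$. Let $m\ge2\nu$, $B:=\max_Kc_3$ and $K_\eta:=\mathcal C^{-1}(K)$. Complete (12) with*
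$$
\hat R:=\min_{\eta'\in K_\eta}\Big\{R(\eta',\zeta)+\Lambda\,\frac{|M\mathcal G(\eta')-b|}{\chi+\lambda_{\min}(M)}\Big\},\qquad\dot{\hat g}=\gamma(b-M\hat g). \tag{25}
$$
*Let $\hat c:=\mathcal C(\hat\eta)$, where $\hat\eta$ is a point of $K_\eta$ nearest to $\mathcal H_B(\hat g)$. These dynamics are locally Lipschitz wherever $\chi+\lambda_{\min}(M)>0$, which includes the whole trajectory. If $\Lambda$ exceeds a threshold depending only on the known data and the tuning, then for every $\hat g(0)$ the states are bounded and $\tilde c\to0$ exponentially.*

*Proof.* A minimum of uniformly locally Lipschitz functions is locally Lipschitz. This proves the regularity claim and the uniqueness of solutions.

The known data provide a Hölder constant of $z$ on $[0,\infty)$, so (14) holds for all $t$ with a single known $\mu$. For $\eta'\in K_\eta\setminus\{\eta\}$, let $d:=\mathcal G(\eta')-\mathcal G(\eta)$. Smoothness of $\mathcal G$ and Lemma 2 give
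$$
|d|\le C|\eta'-\eta|,\qquad|\eta'-\eta|\le C|\underline d| .
$$
Add (14) to the inequality $d^\top Md\ge\lambda_{\min}(M)|d|^2$, and recall that $\varrho$ is bounded. We get
$$
|Md|\ge\frac{d^\top Md}{|d|}\ge\frac1C\big(\chi+\lambda_{\min}(M)\big)\varrho^{2\nu}|\eta'-\eta| .
$$
On the other hand, (8) and $m\ge2\nu$ give $|R(\eta',\zeta)-R(\eta,\zeta)|\le C\varrho^{2\nu}|\eta'-\eta|$. All these constants depend only on the known data and the tuning.

Hence, if $\Lambda$ is large and $b=M\mathcal G(\eta)$, the minimum in (25) is attained at $\eta'=\eta$, and $\hat R=R(\eta,\zeta)$. So $y=\phi^\top\mathcal G(\eta)$, $b=M\mathcal G(\eta)$ defines a solution, which is the only one. Along it,
$$
\frac d{dt}\big(\hat g-\mathcal G(\eta)\big)=-\gamma M\big(\hat g-\mathcal G(\eta)\big).
$$
Since $M(t)\ge M(t_c)>0$ for $t\ge t_c>t_0$, this error decays exponentially. The claim follows from (10) and $|\hat\eta-\eta|\le2|\mathcal H_B(\hat g)-\eta|$. ∎

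### 8.2. Nonexistence of an analytic estimator

Lie-algebraic obstructions to finite-dimensional estimators are classical in nonlinear filtering [14]. Our argument uses two standard facts, for which we refer to [15, Chapters 5 and 8]. The *orbit* of a family of vector fields through a point $p_0$ is the set reached from $p_0$ by finitely many forward or backward flows of the family.

**F1** (Nagano–Sussmann) An orbit of a family of real analytic vector fields is an immersed analytic submanifold. Its tangent space at each point is the value there of the Lie algebra generated by the family.

**F2** (Krener) If this orbit has dimension $k$, there are fields $V_1,\dots,V_k$ in the family such that $s\mapsto e^{s_kV_k}\circ\dots\circ e^{s_1V_1}(p_0)$ has rank $k$ at some $s\in\mathbb R^k_+$.

**Proposition 5.** *Fix a constant wind $v>0$, an initial speed $\omega_0>0$, two torque values $T_1\ne T_2$ and a nonempty open set $U\subset\mathbb R^3_+$. Consider an estimator*
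$$
\dot x=F(t,x,\omega,T_e),\qquad x(0)=x_0\in\mathbb R^n,\qquad\hat c=H(t,x,\omega,T_e), \tag{26}
$$
*where $H$ is arbitrary and $F(\cdot,\cdot,\cdot,T_i)$, $i=1,2$, is real analytic near $(0,x_0,\omega_0)$. Then there are $c\in U$ and a piecewise constant torque, with finitely many switches, for which **A1**–**A3** hold and the estimator fails. That is, some maximal solution of (26) is not defined on $[0,\infty)$ or does not satisfy $\hat c\to c$.*

*Proof.* We construct two plants that drive the estimator to the same state and produce the same data afterwards.

Work in a neighborhood of $p_0:=(0,x_0,\omega_0)$, in the variables $(t,x,\omega)$, on which $\omega>0$ and both functions $F(\cdot,\cdot,\cdot,T_i)$ are analytic. Define
$$
Z:=\partial_\omega,\qquad X_i:=\partial_t+F(t,x,\omega,T_i)\,\partial_x-\frac{T_i}JZ,\qquad G_c(\omega):=\frac{\kappa v^3}{J\omega}C_p\Big(\frac v\omega;c\Big).
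$$
Under the torque $T_i$, the plant and the estimator follow the field $X_i^c:=X_i+G_cZ$. Let $O_c$ be the orbit of $\{X_1^c,X_2^c\}$ through $p_0$. Let $O\supset O_c$ be the orbit of $\{X_i^{c'}:i=1,2,\ c'\in U\}$.

*(Choice of $c$)* The field $Y:=X_1^c-X_2^c=X_1-X_2$ does not depend on $c$, and $Y\omega=(T_2-T_1)/J\ne0$. Choose analytic first integrals $q\in\mathbb R^{n+1}$ of $Y$, vanishing at $p_0$, such that $(\omega,q)$ are local coordinates. Let $P_X(\omega,q)$ and $P_Z(\omega,q)$ be the $q$-components of $X_1$ and $Z$ in these coordinates.

Let $\mathbb F$ be the field of meromorphic germs at $\omega_0$ generated over $\mathbb R$ by $\omega$ and by the entries of all $q$-derivatives of $P_X$ and $P_Z$, of every order including zero, at $q=0$. It has countably many generators, so its transcendence degree over $\mathbb R$ is at most countable.

The germs $e^{-sv/\omega}$, for rationally independent values of $s$, are algebraically independent, because distinct exponentials are linearly independent. Every open interval contains an uncountable rationally independent set. Hence there is $c\in U$ with $e^{-c_3v/\omega}\notin\mathbb F$. Since $G_c$ is this exponential times a nonzero rational function, $G_c\notin\mathbb F$. Fix this $c$.

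*(The two orbits have the same dimension)* Since $Y$ is tangent to $O_c$, a neighborhood of $p_0$ in $O_c$ has the form $I\times O'$ in the coordinates $(\omega,q)$. Here $I$ is an interval and $O'$ is an analytic submanifold. Let $q(r)$ be an analytic parameterization of $O'$ with $q(0)=0$. Let $\pi(r)$ be any analytic row vector that annihilates the tangent space of $O'$ at $q(r)$. Tangency of $X_1^c$ gives
$$
\pi(r)P_X(\omega,q(r))+G_c(\omega)\,\pi(r)P_Z(\omega,q(r))=0 .
$$
Each Taylor coefficient in $r$ of this identity has the form $A_1+G_cA_2=0$, with $A_1,A_2\in\mathbb F$. As $G_c\notin\mathbb F$, we must have $A_2=0$. By analyticity, $\pi(r)P_Z(\omega,q(r))$ vanishes near $(\omega_0,0)$.

Thus $Z$ is tangent to $O_c$ near $p_0$. So are all the fields $X_i^{c'}=X_i^c+(G_{c'}-G_c)Z$ and their brackets. By **F1**, $\dim O=\dim O_c=:k$.

*(Two indistinguishable experiments)* By **F2**, there are $i_1,\dots,i_k\in\{1,2\}$ and $s^\star\in\mathbb R^k_+$ such that
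$$
\Phi(s,c'):=e^{s_kX_{i_k}^{c'}}\circ\dots\circ e^{s_1X_{i_1}^{c'}}(p_0)
$$
has rank $k$ in $s$ at $(s^\star,c)$. Near $s^\star$, the map $\Phi(\cdot,c)$ is open into $O_c$. Since $Y\omega\ne0$, we can move $s^\star$ slightly so that the end point $p_f=(t_f,x_f,\omega_f):=\Phi(s^\star,c)$ has $\omega_f\ne\omega_0$.

Integrating the fields on the manifold $O$ shows that $\Phi$ is a smooth map into $O$. Since $\dim O=k$, the implicit function theorem gives, for every $c'$ near $c$, a vector $s'\in\mathbb R^k_+$ with $\Phi(s',c')=p_f$. Take $c'$ as in (5), with $z_f:=v/\omega_f$ and small $\delta>0$. Then $c'\in U$, $c'\ne c$ and $G_{c'}(\omega_f)=G_c(\omega_f)$.

Apply the torques $T_{i_1},\dots,T_{i_k}$ with durations $s^\star$ to the plant $c$, and with durations $s'$ to the plant $c'$. Both experiments reach $(x_f,\omega_f)$ at the same time $t_f$. From then on, apply $T_e=JG_c(\omega_f)$ in both, so that both rotors stay at $\omega_f$. Assumptions **A1**–**A3** hold in both experiments, the last because $\omega_f\ne\omega_0$.

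After $t_f$, the estimator has the same initial state and the same inputs in the two experiments. Any continuation in one is therefore a continuation in the other. Its output cannot converge to both $c$ and $c'$. ∎

## 9. Concluding Remarks and Future Research

Under **A1** and **A2**, and with exact measurements, the power coefficient of a loaded turbine can be estimated on-line precisely when the tip-speed ratio is not constant. Compared with [1], no restriction to **S1** or **S2** remains, IE follows from a necessary condition, and all states are bounded. Corollary 1 also dispenses with prior bounds on the parameters.

The results have three limitations. First, the constant in (19) comes from Gronwall's inequality and may be large when the excursion of $z$ is small. We have not tested the estimator numerically or on a turbine. Second, the weight $\chi$ discounts late data, so following drifting parameters would require restarts. Third, the noise analysis covers Proposition 3 only, and not the peak detector, the MPPT loop or the Lipschitz estimator.

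The proof of Proposition 3 uses the shape of the power curve only through the decomposition (7), the left inverse of Lemma 2 and the map $\mathcal C$. Curves with a nonzero pitch angle, and drive trains with unknown inertia or friction, are natural next cases.
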